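\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\rank}{rank}

\title{Whose minima do neural networks inherit?\\ A universality theorem for local minima of ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldblum et al.\ proved that ReLU networks inherit the local minima of affine models. We extend this from affine models to essentially all models. For ReLU networks with $N$ training samples, width polylogarithmic in $N$ or larger, and on the order of $N$ neurons or more, we: (1) prove that every local minimum of a rank-constrained affine model over \emph{arbitrary} finite-precision features is inherited exactly, once a number of samples that is independent of $N$ and of the input dimension has been set aside; (2) characterize the predictions made at local minima, up to a root-mean-square error of $O(\log N/\sqrt N)$, as those that no affine map of the outputs can improve. The characterization holds for the squared loss and, for bounded logits, for cross-entropy. In particular, a single ReLU architecture approximately inherits the local minima of every model that ends in a trainable affine layer.
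\end{abstract}

\section{Introduction}

A network that sits at a local minimum of its training loss cannot be improved by any small change of its many parameters. It is tempting to conclude that such a network has learned something, for instance that it is at least the best fit among some large family of functions. The known general constructions of suboptimal minima support this picture. In Theorem 1 of \citet{goldblum}, a ReLU multilayer perceptron (MLP) is made to act as an affine map on the training set, and each local minimum of the affine model becomes a local minimum of the MLP.

In this paper, we ask which other models pass their minima on to an MLP, and what local minimality says about the predictions of a network. Our answers are the following.

\begin{itemize}
\item Arbitrary features: The input of the affine model may be replaced by any finite-precision feature vector. The features need not be continuous or related to the geometry of the data. The MLP inherits each local minimum of the resulting model exactly, on all samples but a few that we call anchors (Theorem \ref{thm:main}).

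\item All local minima: At a local minimum of a convex loss, composing the network with an affine map cannot lower the loss. Up to a vanishing error, this is the only restriction on the predictions (Theorem \ref{thm:all}). Thus the local minima of convolutional networks, transformers and smooth networks on the same data all reappear, approximately, in the landscape of one ReLU MLP.
\end{itemize}

\section{Inherited minima: Can a network be trapped on arbitrary features?}

Keeping every neuron on one linear piece of its activation produces local minima that act as affine models. \citet{yun} used this idea for one hidden layer, and \citet{goldblum} for any depth and any continuous loss. \citet{he} treated general piecewise linear activations. \citet{christof} treated activations with an affine or constant segment, and showed that the resulting minima are suboptimal for all non-affine, respectively non-constant, targets. Closest to our aim, \citet{liu} constructs ReLU networks with local minima that fit one affine function on each cell of a polyhedral partition. Other works carry critical points or minima from a small network to a larger one \citep{embedding,jentzen,ding26}, design labels that create bad minima for smooth activations \citep{ding}, or find minima that survive overparameterization in shallow teacher--student models \citep{zimmermann}. \citet{czarnecki} prove that low-dimensional slices of a loss surface can take any shape, but a minimum within a slice need not be a minimum in parameter space. To our knowledge, none of these results allows the predictions at a local minimum to be prescribed.

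The obstacle is easy to describe. A large MLP can compute any features on a finite training set, but it can also change them, and this usually lowers the loss to first order. We prevent such changes with a few training samples. Each is placed at the bottom of a V-shaped kink, where moving in either direction raises its loss. The network is wired so that any harmful change of the features pushes one of these samples off the kink, with an amplification as large as we please. This is an exact penalty in the sense of \citet{zangwill}, built from the training loss itself. That samples lying on kinks can hold a local minimum in place is known from \citet{laurent} and \citet{sharifnassab}.

We now fix notation. Let $\sigma(z)=\max(z,0)$. An $L$-layer MLP is $F_\phi=H_L\circ\sigma\circ H_{L-1}\circ\dots\circ\sigma\circ H_1:\R^m\to\R^n$, where the $H_l$ are affine and $\phi$ collects all their weights and biases. The training set $\{(\x_i,y_i)\}_{i=1}^N$ has distinct inputs, and $\ell_i:\R^n\to\R$ is the loss of sample $i$. Local minima are taken with respect to all of $\phi$ and need not be strict. For $\nu=(a_0,a_+,a_-,t)\in(\R^n)^3\times\R$, write
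\[
V_\nu(z)=a_0+a_+\,\sigma(z-t)+a_-\,\sigma(t-z),\qquad z\in\R .
\]

\begin{definition}\label{def:anchor}
A set $S$ of samples with convex differentiable losses is an \emph{anchor set of capacity $T$} if it splits into a set $P$ of $T$ \emph{probes} and a set $Q$ of \emph{supports}, and there are positions $\zeta_i\in\{0,\pm1,\pm2\}$ for $i\in Q$ and a point $\nu^*=(a_0^*,a_+^*,a_-^*,0)$ such that:
\begin{itemize}
\item[(A1)] $\nu^*$ is a local minimum of $J(\nu)=\sum_{i\in Q}\ell_i(V_\nu(\zeta_i))+\sum_{i\in P}\ell_i(a_0)$;
\item[(A2)] $\langle\nabla\ell_i(a_0^*),a_+^*\rangle>0$ and $\langle\nabla\ell_i(a_0^*),a_-^*\rangle>0$ for all $i\in P$.
\end{itemize}
\end{definition}

The supports hold the V in place, and the probes sit at its bottom. The definition involves only the labels. Anchor sets are plentiful in both of the following settings.
\begin{itemize}
\item[(C)] \emph{Classification.} The loss is softmax cross-entropy with $n\ge2$ classes. The \emph{label groups} are the classes.
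\item[(R)] \emph{Regression.} Here $\ell_i(z)=\rho(z-y_i)$, with $\rho$ differentiable, strictly convex and minimal at $0$. Two points $y^0\neq y^1$ in $\R^n$ are fixed. The two \emph{label groups} consist of the samples whose labels lie within distance $\eta$ of $y^0$ and of $y^1$, with $\eta$ given by the next lemma.
\end{itemize}

\begin{lemma}\label{lem:anchor}
There are constants $C_0$ and, in setting (R), $\eta>0$, depending only on the loss and on $y^0,y^1$, such that the following holds for every $T\geq1$. Any collection with $6T$ samples from each label group contains an anchor set of capacity $T$ with $|S|\le(4n+2)T$ and $|\nu^*|\le C_0$. In setting (C), one can have $|S|=T+4n+1$ if the bound on $\nu^*$ is dropped.
\end{lemma}
\begin{proof}
We load the two arms of the V symmetrically, and read off (A2) from the optimality conditions of a convex problem. See Appendix \ref{app:anchor}.
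\end{proof}

We can now state the main theorem. It is phrased for integer features. Since the model is affine, rescaling and shifting extends it to all rational features, and hence to any features stored on a computer. For $p\ge1$ features with $q\ge3$ bits each, put
\begin{equation}\label{eq:DT}
D=p(q+3)+1,\qquad T=2p\big(D(D+1)+pq\big)=O(p^3q^2).
\end{equation}

\begin{theorem}\label{thm:main}
Let $S$ be an anchor set of capacity $T$, and let $B$ be the set of all other samples. Consider the loss
\[
\cL(\phi)=\cL_B\big((F_\phi(\x_i))_{i\in B}\big)+\sum_{i\in S}\ell_i(F_\phi(\x_i)),
\]
where $\cL_B$ is any locally Lipschitz function, for instance the sum of the $\ell_i$ over $B$. Suppose that all hidden layers have width at least $W$, where $W\ge2T$ and $(L-7)W\ge2N$. Let $\psi_i\in\{0,\dots,2^q-1\}^p$, $i\in B$, be arbitrary feature vectors, and let $1\le s\le\min(n,p)$. Then for each local minimum $(A',b')$ of
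\begin{equation}\label{eq:small}
\min_{A,b}\ \cL_B\big((A\psi_i+b)_{i\in B}\big)\qquad\text{subject to }\rank(A)\le s,
\end{equation}
there is a local minimum $\phi'$ of $\cL$ with $F_{\phi'}(\x_i)=A'\psi_i+b'$ for all $i\in B$. Its outputs are $a_0^*$ on the probes and $V_{\nu^*}(\zeta_i)$ on the supports. If $W\ge2n+2$, then $\phi'$ is not a global minimum.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The number of anchors depends neither on $N$ nor on $m$. For binary classification with one $8$-bit feature, $T=328$ and $337$ anchors suffice. One may then assign any $8$-bit score to each remaining sample, and a logistic regression fitted to these scores is realized exactly at a local minimum of the MLP. The size condition covers both eight-layer networks of width at least $2N$ and narrow networks of large depth. There is no upper bound on width or depth.

\begin{remark}[Held-out points]
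The function $\cL_B$ may ignore some of its arguments. Any finite test set can therefore be counted among the $N$ inputs and placed in $B$. The local minimum then agrees with the feature model on the test set as well.
\end{remark}

\section{Characterizing minima: Which predictions occur?}

Write $f=(f_i)_{i=1}^N\in(\R^n)^N$ for a vector of predictions, and let the training loss be $\sum_i\ell_i(f_i)$ with convex $\ell_i$.

\begin{definition}
The predictions $f$ are \emph{affinely optimal} if $\sum_i\ell_i(f_i)\le\sum_i\ell_i(Ef_i+e)$ for all $E\in\R^{n\times n}$ and $e\in\R^n$.
\end{definition}

Take any model that ends in a trainable affine layer $(A,b)$. Replacing this layer by $(EA,Eb+e)$ replaces $f_i$ by $Ef_i+e$. At a local minimum of the model, $(I,0)$ is therefore a local minimum of a convex function of $(E,e)$, and hence a global one. So \emph{every local minimum of every such model is affinely optimal}. For differentiable losses this imposes only $n(n+1)$ equations on $nN$ predictions. The next theorem shows that ReLU networks impose essentially no others.

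\begin{theorem}\label{thm:all}
Fix $n$ and $\alpha,R>0$. Consider setting (C), or setting (R) with the squared loss and all $|y_i|\le R$. There is a constant $C$, depending only on $n,\alpha,R$ and $y^0,y^1$, with the following property. Suppose that $N\ge C$, that each label group has at least $\alpha N$ samples, and that all hidden layers have width at least $W$, where $W\ge C\log^2N$ and $(L-7)W\ge2N$. Let $f$ be any affinely optimal vector of predictions, with $\max_i|f_i|\le R$ in setting (C). Then the MLP has a suboptimal local minimum $\phi'$ with
\[
\Big(\frac1N\sum_{i=1}^N|F_{\phi'}(\x_i)-f_i|^2\Big)^{1/2}\le \frac{C\log N}{\sqrt N}.
\]
Moreover, there is a set $S$ of at most $C\log^2N$ samples such that
\[
\Big(\frac1N\sum_{i\notin S}|F_{\phi'}(\x_i)-f_i|^2\Big)^{1/2}\le\frac{C\log^2N}{N},
\qquad
\max_{i\notin S}|F_{\phi'}(\x_i)-f_i|\le\frac{C\log^2N}{\sqrt N}.
\]
\end{theorem}
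\begin{proof}
We round a whitened copy of $f$ to $O(\log N)$ bits and apply Theorem \ref{thm:main}. See Appendix \ref{app:all}.
\end{proof}

The assumption on the labels is mild. If regression labels are drawn independently from a bounded distribution that is not a point mass, take $y^0,y^1$ in its support. By the law of large numbers, there is an $\alpha>0$ for which the assumption almost surely holds for all large $N$.

\begin{remark}[A sphere of local minima]\label{rem:sphere}
For scalar least squares, let $\bar y$ be the mean label. Then $f$ is affinely optimal exactly when it has mean $\bar y$ and $(y-f)\perp(f-\bar y\one)$. These $f$ form a sphere of dimension $N-2$, whose poles are the constant predictor $\bar y\one$ and the interpolant $y$. The predictions at local minima lie on this sphere, and by Theorem \ref{thm:all} they form an $O(\log N/\sqrt N)$-net of it in root-mean-square distance. This remains true when the labels are an affine function of the inputs. In that case every affine least-squares fit, on the whole training set or on the cells of a partition, equals $y$.
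\end{remark}

\section{Conclusion}

The inheritance of local minima by ReLU networks is not tied to affine models. First, a few anchor samples can freeze arbitrary finite-precision features, so that the network inherits the minima of any affine model built on them. Second, the predictions at local minima fill out the set allowed by optimality of the last layer. For large ReLU networks, local minimality alone therefore says almost nothing further about the predictions. A theory of why trained networks are good has to use more, such as the initialization, the optimizer, or the size of the basin.

\appendix
\section{Appendix}

Throughout, $e_j$ denotes a standard basis vector. We let $\mathcal Z=\one^\perp\subset\R^n$ in setting (C) and $\mathcal Z=\R^n$ in setting (R). In both settings the losses depend only on the orthogonal projection of the output onto $\mathcal Z$. Recall that a convex differentiable function on $\R^n$ is continuously differentiable.

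\subsection{Proof of Lemma 1}\label{app:anchor}

\paragraph{Choice of samples.}
In setting (C), let $r\in\{1,T\}$. Put $r$ samples of each class at each of the positions $\pm1,\pm2$. Put $r$ samples of class $1$ at position $0$, and take $T$ more samples of class $1$ as probes. This uses $T+(4n+1)r$ samples, at most $6T$ from any class. Let $\ell^0$ be the loss for class $1$, and let $\ell^1$ be the sum of the losses for the $n$ classes.

In setting (R), let $r=T$. Put $r$ samples from the group of $y^1$ at each of $\pm1,\pm2$. From the group of $y^0$, put $r$ samples at $0$ and take $T$ more as probes. This uses $6T$ samples. Let $\ell^0=\rho(\cdot-y^0)$ and $\ell^1=\rho(\cdot-y^1)$. Assume for now that the chosen labels equal $y^0$ and $y^1$ exactly.

\paragraph{The problem at $t=0$.}
In both settings, $\ell^1$ is strictly convex on $\mathcal Z$ and has a minimizer there, so it is coercive on $\mathcal Z$. The function $\ell^0$ is convex and bounded below, and it has no minimizer in common with $\ell^1$. With $\kappa=1+T/r$,
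\[
\tfrac1rJ(a_0,a_+,a_-,0)=K(a_0,a_+,a_-):=\kappa\,\ell^0(a_0)+\sum_{\pm}\big[\ell^1(a_0+a_\pm)+\ell^1(a_0+2a_\pm)\big].
\]
The four arguments of $\ell^1$ determine $(a_0,a_+,a_-)$ linearly. Hence $K$ is strictly convex and coercive on $\mathcal Z^3$, and it has a unique minimizer there. By symmetry this minimizer has the form $(a_0^*,a,a)$. It also minimizes $K$ on $(\R^n)^3$.

Let $g_0=\nabla\ell^0(a_0^*)$, and $g_j=\nabla\ell^1(a_0^*+ja)$ for $j=1,2$. Stationarity gives $g_1+2g_2=0$ and $\kappa g_0+2(g_1+g_2)=0$, that is,
\[
g_1=-\kappa g_0,\qquad g_2=\tfrac\kappa2g_0 .
\]
If $a=0$, then $g_1=g_2$, so $g_0=g_1=0$ and $a_0^*$ minimizes both $\ell^0$ and $\ell^1$. This is impossible, so $a\ne0$. Strict convexity now gives
\[
0<\langle g_2-g_1,a\rangle=\tfrac{3\kappa}2\langle g_0,a\rangle ,
\]
which is (A2).

\paragraph{Moving the kink.}
On the region $0\le t<1$, the function $J$ is continuously differentiable, with
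\[
\partial_tJ=-\sum_{\zeta_i>0}\langle\nabla\ell_i(V_\nu(\zeta_i)),a_+\rangle+\sum_{\zeta_i\le0}\langle\nabla\ell_i(V_\nu(\zeta_i)),a_-\rangle .
\]
At $\nu^*=(a_0^*,a,a,0)$ the terms with $\zeta_i\ne0$ cancel, and $\partial_tJ=r\langle g_0,a\rangle>0$. In the same way, the derivative from the side $t\le0$ equals $-r\langle g_0,a\rangle<0$. These signs persist near $\nu^*$. So $J(\nu)\ge J(a_0,a_+,a_-,0)\ge J(\nu^*)$ for all $\nu$ near $\nu^*$, which is (A1). When $r=T$ we have $\kappa=2$, and $\nu^*$ does not depend on $T$.

\paragraph{Inexact labels.}
In setting (R), now let the labels be within $\eta<|y^0-y^1|/2$ of their centres. As $\eta\to0$, the convex function $J(\cdot,0)/T$ converges to $K$ uniformly on compact sets, and uniformly in $T$ and the labels. On any sphere centred at $(a_0^*,a,a)$, the minimum of $K$ exceeds its value at the centre. For small $\eta$ the same is true of $J(\cdot,0)$, which then has a global minimizer inside that sphere. Use this minimizer, with $t=0$, as $\nu^*$.

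The gradient $\nabla\rho$ is uniformly continuous on compact sets. So if the sphere and $\eta$ are small enough, independently of $T$, the inner products in (A2) and the two one-sided $t$-derivatives of $J/T$ keep their strict signs. Then (A2) holds, (A1) follows as above, and $|\nu^*|$ is bounded independently of $T$. \qed

\subsection{Proof of Theorem 1}\label{app:main}

We first record a standard interpolation fact, in the spirit of \citet{rethinking}.

\begin{lemma}\label{lem:interp}
An MLP with $d$ outputs and $k$ hidden layers of width at least $W$ can take any prescribed values at $N$ distinct inputs, provided that $k(W-d-1)\ge N$.
\end{lemma}
\begin{proof}
Choose an affine function $t(\x)$ with distinct positive values $t_1<\dots<t_N$ on the inputs. The piecewise linear interpolant of the prescribed values has the form $v_0+\sum_{j<N}v_j\sigma(t-t_j)$ with $v_j\in\R^d$. In each hidden layer, let one neuron carry $t$. Let $d$ neurons carry the sum of the terms computed in earlier layers, plus a constant that keeps them positive on the data. The other neurons compute new terms $\sigma(t-t_j)$. The output layer adds everything up and corrects the constant.
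\end{proof}

The proof has five steps. Steps 1 and 2 construct $\phi'$, which depends on a gain $M>0$. Steps 3 to 5 show that $\phi'$ is a local minimum once $M$ is large. Primes mark values at $\phi'$.

\paragraph{Step 1: Codes and tests.}
Let $\Omega=2^{q+1}$. We use $D$ bits, and bit $j$ has a weight $c_j'\in\R^p$:
\begin{itemize}
\item \emph{digits} $(l,r)$, for $1\le l\le p$ and $0\le r<q$, of weight $2^re_l$;
\item \emph{units} $(l,*)$, for $1\le l\le p$, of weight $e_l$;
\item \emph{tags} $\tau_0,\dots,\tau_{2p}$, where $\tau_j$ has weight $2^j\Omega e_1$.
\end{itemize}
Each sample receives a \emph{code} $\beta_i\in\{0,1\}^D$ and an \emph{offset} $o_i\in\{0,1\}^D$. Offsets are zero unless stated otherwise. The \emph{value} of sample $i$ is $u_i'=\one+\sum_j\beta_{ij}c_j'$. Digits and units together contribute at most $2^q<\Omega$ to the first coordinate, so the value determines which tags are on.

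For $i\in B$, switch on only the binary digits of $\psi_i$, so that $u_i'=\one+\psi_i$. For $i\in Q$, switch on only $\tau_0$ and the binary digits of $(\zeta_i+2)e_1$, which is possible since $q\ge3$.

The probes are divided into pairs, called \emph{tests}. For $1\le k\le p$, let $\beta^k$ be the code in which only $\tau_{2k-1}$ and $\tau_{2k}$ are on. The tests of \emph{type} $k$ are the following.
\begin{itemize}
\item \emph{Slope tests.} There is one for each bit $j$ and each of the $D+1$ codes $\beta$ within Hamming distance $1$ of $\beta^k$. Both probes have code $\beta$, and their offsets are $e_j$ and $0$.
\item \emph{Carry tests.} There is one for each digit $(l,r)$. The two codes are
\[
\beta^k+e_{(l,r)}\qquad\text{and}\qquad\beta^k+e_{(l,*)}+\sum_{r'<r}e_{(l,r')}.
\]
\end{itemize}
By \eqref{eq:DT} there are $T/2$ tests in total. The two probes of a test have the same value, because $2^r=1+\sum_{r'<r}2^{r'}$. The tags of a probe of type $k$ differ from those of $\beta^k$ in at most one place, while distinct $\beta^k$ differ in four tags. Hence probes with the same value have the same type.

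Divide the samples into \emph{cells} $\mathcal C_0=B$, $\mathcal C_1=Q$ and $\mathcal C_2,\dots,\mathcal C_G$, where the latter group the probes by value. Then $G\le T/2+1$, and each test lies in one cell. For $g\ge2$, let $u^{(g)}$ and $k(g)$ be the common value and type in $\mathcal C_g$.

The first coordinate of $u_i'$ is at most $2^q$ on $B$, and lies in $[\Omega+1,\Omega+5]$ on $Q$. It exceeds $2\Omega$ on $P$, since each probe has one of $\tau_1,\dots,\tau_{2p}$ on. Let $\pi$ be a small generic linear perturbation of the first coordinate functional. After renumbering the probe cells, there are thresholds $\theta_0<\dots<\theta_G<\theta_{G+1}=\infty$ with
\[
\theta_g<\pi(u_i')<\theta_{g+1}\qquad\text{for all }i\in\mathcal C_g .
\]

\paragraph{Step 2: The network.}
We specify the last six hidden layers. Every neuron of these layers that is not mentioned gets zero incoming and outgoing weights and bias $-1$. Padding with inactive neurons is also used by \citet{jentzen}.

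\emph{(i) Code layer.} It has $D$ neurons, with outputs $h_i'=\one+4\beta_i+o_i$ on sample $i$. Since $W\ge2T\ge2(D+1)$, we have $(L-7)(W-D-1)\ge N$. By Lemma \ref{lem:interp}, the first $L-7$ hidden layers can supply these positive preactivations. Coordinate $j$ of $h_i'$ lies in $\{1,2\}$ if $\beta_{ij}=0$, and in $\{5,6\}$ if $\beta_{ij}=1$.

\emph{(ii) Gate layer.} For each bit $j$, it has the neurons $\sigma(\langle e_j,h\rangle-3)$ and $\sigma(\langle e_j,h\rangle-4)$. On sample $i$, both are active if $\beta_{ij}=1$ and both are inactive otherwise. Their difference is $\beta_{ij}$.

\emph{(iii) Value layer.} Its $p$ neurons multiply these differences by the $c_j'$, sum them, and add $\one$. The output on sample $i$ is $u_i'$.

\emph{(iv) Routing layer.} Factor $A'=U_1U_2$ with $U_1\in\R^{n\times s}$ and $U_2\in\R^{s\times p}$. Choose $C_1$ such that $U_2\psi_i+C_1\one$ has positive entries for all $i\in B$. Define affine maps $Z_g:\R^p\to\R$ and $Y_g:\R^p\to\R^s$ by
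\begin{align*}
Z_0(u)&=-1, & Y_0(u)&=U_2(u-\one)+C_1\one,\\
Z_1(u)&=\langle e_1,u\rangle-\Omega, & Y_1(u)&=-\one,\\
Z_g(u)&=3+M\langle e_{k(g)},u-u^{(g)}\rangle, & Y_g(u)&=-\one\qquad(g\ge2).
\end{align*}
For any affine $\Delta:\R^p\to\R$ and all large $\Lambda$, the difference
\[
\sigma\big(\Lambda(\pi(u)-\theta_g)+\Delta(u)\big)-\sigma\big(\Lambda(\pi(u)-\theta_g)\big)
\]
equals $\Delta(u)$ near the values of the cells $\mathcal C_g,\dots,\mathcal C_G$, where both neurons are strictly active. On the earlier cells both are strictly inactive. The routing layer has one such pair for each increment $Z_g-Z_{g-1}$, $0\le g\le G$, and one for each coordinate of $Y_g-Y_{g-1}$, $g=0,1$. Here $Z_{-1}=0$ and $Y_{-1}=0$. This takes $2(G+1)+4s\le T+4+4p\le2T$ neurons.

\emph{(v) Splitting layer.} It sums the increments. Its $1+s$ neurons therefore output $z=\sigma(Z_g(u))$ and $v=\sigma(Y_g(u))$ on cell $\mathcal C_g$. Explicitly,
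\[
(z_i',v_i')=
\begin{cases}
(0,\ U_2\psi_i+C_1\one) & i\in B,\\
(\zeta_i+3,\ 0) & i\in Q,\\
(3,\ 0) & i\in P.
\end{cases}
\]

\emph{(vi) Kink layer.} Its $s+3$ neurons are $\sigma(v+\one)$, $\sigma(z+1)$, $\sigma(1-2z)$ and the \emph{kink neuron} $\sigma(z-3)$. Note that $V_{\nu^*}(z-3)=a_0^*-a_-^*(z-3)+(a_+^*+a_-^*)\sigma(z-3)$. So the output layer can compute
\[
U_1v+V_{\nu^*}(z-3)+\big(b'-C_1U_1\one-V_{\nu^*}(-3)\big)\,\sigma(1-2z).
\]

Each of the six layers uses at most $2T\le W$ neurons, so this defines $\phi'$. The output is $A'\psi_i+b'$ on $B$, $V_{\nu^*}(\zeta_i)$ on $Q$, and $a_0^*$ on $P$. Thus
\begin{equation}\label{eq:value}
\cL(\phi')=\cL_B\big((A'\psi_i+b')_{i\in B}\big)+J(\nu^*).
\end{equation}

\paragraph{Step 3: Nearby networks.}
In the last six hidden layers, every preactivation is nonzero on every sample, except that of the kink neuron on some anchors. All these signs persist when $\phi$ is near $\phi'$. In particular, the padding neurons output zero. Of the first $L-7$ hidden layers we use only that the outputs $h_i$ of the code layer are continuous in $\phi$.

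For an arbitrary $\phi$ near $\phi'$, we then have the following four identities. Their coefficients are continuous functions of $\phi$.

(a) The two gates of bit $j$ contribute one affine function of $h_i$ to the value layer when $\beta_{ij}=1$, and nothing otherwise. So the output of the value layer is
\begin{equation}\label{eq:u}
u_i=c_\circ+\sum_j\beta_{ij}\,(c_j+\Gamma_jh_i),\qquad c_\circ,c_j\in\R^p,\quad\Gamma_j\in\R^{p\times D}.
\end{equation}
At $\phi'$ we have $c_\circ=\one$, $c_j=c_j'$ and $\Gamma_j=0$.

(b) All samples of $B$ share one activation pattern in layers (iv)--(vi), and only $s$ neurons of layer (v) are active on them. So
\[
F_\phi(\x_i)=\tilde Au_i+\tilde b\quad\text{for }i\in B,\qquad\rank(\tilde A)\le s .
\]
At $\phi'$ we have $\tilde A=A'$ and $\tilde b=b'-A'\one$.

(c) The samples of a cell share one activation pattern in layers (iv) and (v). So for $g\ge1$ and $i\in\mathcal C_g$,
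\[
z_i=\langle w_g,u_i\rangle+\omega_g,\qquad v_i=0 .
\]
At $\phi'$ we have $w_1=e_1$, $\omega_1=-\Omega$, and $w_g=Me_{k(g)}$ for $g\ge2$.

(d) On $S$, the only nonzero input to layer (vi) is $z_i$, and each neuron of that layer other than the kink neuron has the same state on all anchors. The output is thus an affine function of $z_i$ plus a vector times $\sigma(\kappa_1z_i-\kappa_2)$, with $(\kappa_1,\kappa_2)$ near $(1,3)$. Taking $t=\kappa_2/\kappa_1-3$, we can write this as
\[
F_\phi(\x_i)=V_\nu(z_i-3)\quad\text{for }i\in S,\qquad\nu=(a_0,a_+,a_-,t).
\]
At $\phi'$ we have $\nu=\nu^*$.

Collect the coefficients that matter into
\[
\Xi(\phi)=\big((h_i)_i,\ c_\circ,\ (c_j,\Gamma_j)_j,\ \tilde A,\ \tilde b,\ w_1,\ \omega_1,\ (w_g/M)_{g\ge2},\ \nu\big).
\]
The point $\Xi'=\Xi(\phi')$ does not depend on $M$. Every estimate in Steps 4 and 5 holds as soon as (a)--(d) hold and $\Xi(\phi)$ lies in a small neighborhood of $\Xi'$. \emph{That neighborhood and all the constants are independent of $M$.}

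\paragraph{Step 4: The tests detect every harmful change.}
Define the \emph{defect} $\delta=\big((\Gamma_j)_j,(\varepsilon_{l,r})_{l,r}\big)$, where
\[
\varepsilon_{l,r}=c_{(l,r)}-c_{(l,*)}-\sum_{r'<r}c_{(l,r')}\in\R^p .
\]
It vanishes at $\phi'$. Let $(i,\hat\imath)$ be a test in cell $\mathcal C_g$. By \eqref{eq:u} and (c),
\begin{equation}\label{eq:test}
\frac{z_i-z_{\hat\imath}}{M}=\Big\langle\frac{w_g}{M},\ \varepsilon+\sum_j\big(\beta_{ij}\Gamma_jh_i-\beta_{\hat\imath j}\Gamma_jh_{\hat\imath}\big)\Big\rangle ,
\end{equation}
where $\varepsilon=0$ for a slope test, and $\varepsilon=\varepsilon_{l,r}$ for a carry test of the digit $(l,r)$. Regard $\delta$ as a free variable. The right-hand sides of \eqref{eq:test} then define a linear map $\delta\mapsto\mathcal R_\Xi\,\delta\in\R^{T/2}$, whose coefficients are continuous in $\Xi$.

We claim that $\mathcal R_{\Xi'}$ is injective. Suppose $\mathcal R_{\Xi'}\delta=0$. In a slope test, $h_i'-h_{\hat\imath}'$ is a basis vector, and every basis vector occurs. So the slope tests of type $k$ say that row $k$ of $\sum_j\beta_j\Gamma_j$ vanishes for each $\beta$ within distance $1$ of $\beta^k$. Comparing $\beta^k$ with the code obtained by flipping bit $j$ shows that row $k$ of $\Gamma_j$ vanishes. This holds for all $j$ and $k$, so all $\Gamma_j$ are zero. The carry tests of type $k$ then say that coordinate $k$ of each $\varepsilon_{l,r}$ is zero. Hence $\delta=0$.

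By injectivity and continuity, there is $\chi>0$ with $\|\mathcal R_\Xi\delta\|_1\ge\chi|\delta|$ for all $\delta$ and all $\Xi$ near $\Xi'$. Therefore
\begin{equation}\label{eq:detect}
\sum_{\text{tests }(i,\hat\imath)}|z_i-z_{\hat\imath}|\ \ge\ M\chi|\delta| .
\end{equation}

Next we show that, up to $O(|\delta|)$, the features change only by an affine map. Induction on $r$ gives $c_{(l,r)}=2^rc_{(l,*)}+O(|\delta|)$. Let $E$ be the $p\times p$ matrix with columns $c_{(l,*)}$, which is the identity at $\phi'$. By \eqref{eq:u},
\[
u_i=
\begin{cases}
c_\circ+E\psi_i+O(|\delta|) & i\in B,\\
c_\circ+c_{\tau_0}+(\zeta_i+2)Ee_1+O(|\delta|) & i\in Q.
\end{cases}
\]
Substituting into (b) and (c) gives
\begin{align}
F_\phi(\x_i)&=\hat A\psi_i+\hat b+O(|\delta|) && (i\in B),\label{eq:bulk}\\
z_i-3&=\lambda\zeta_i+\mu+O(|\delta|) && (i\in Q),\label{eq:supp}
\end{align}
where
\[
\hat A=\tilde AE,\quad \hat b=\tilde Ac_\circ+\tilde b,\quad \lambda=\langle w_1,Ee_1\rangle,\quad \mu=\langle w_1,c_\circ+c_{\tau_0}\rangle+2\lambda+\omega_1-3 .
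\]
We have $\rank(\hat A)\le s$, and $(\hat A,\hat b,\lambda,\mu)\to(A',b',1,0)$ as $\Xi\to\Xi'$.

\paragraph{Step 5: The probes lose more than the other samples gain.}
We bound the three parts of the loss. Since $\cL_B$ is locally Lipschitz and $(A',b')$ is a local minimum of \eqref{eq:small}, equation \eqref{eq:bulk} gives a constant $C_2$ with
\begin{equation}\label{eq:LB}
\cL_B\big((F_\phi(\x_i))_{i\in B}\big)\ \ge\ \cL_B\big((A'\psi_i+b')_{i\in B}\big)-C_2|\delta| .
\end{equation}

Since $\lambda>0$, we have $V_\nu(\lambda\zeta+\mu)=V_{\hat\nu}(\zeta)$ with $\hat\nu=(a_0,\lambda a_+,\lambda a_-,(t-\mu)/\lambda)$. The point $\hat\nu$ is near $\nu^*$ and has the same first entry as $\nu$. By (d), \eqref{eq:supp} and local Lipschitz continuity, there is a constant $C_3$ with
\begin{equation}\label{eq:LQ}
\sum_{i\in Q}\ell_i(F_\phi(\x_i))\ \ge\ \sum_{i\in Q}\ell_i(V_{\hat\nu}(\zeta_i))-C_3|\delta| .
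\end{equation}

By (A2), there is $\gamma>0$ such that $\langle\nabla\ell_i(a_0),a_\pm\rangle\ge\gamma$ for all $i\in P$ and all $\nu$ near $\nu^*$. Convexity then gives $\ell_i(V_\nu(z_i-3))\ge\ell_i(a_0)+\gamma|z_i-3-t|$. Apply the triangle inequality to the two probes of each test, and then \eqref{eq:detect}:
\begin{equation}\label{eq:LP}
\sum_{i\in P}\ell_i(F_\phi(\x_i))\ \ge\ \sum_{i\in P}\ell_i(a_0)+\gamma M\chi|\delta| .
\end{equation}

Add \eqref{eq:LB}, \eqref{eq:LQ} and \eqref{eq:LP}. The anchor sums on the right combine to $J(\hat\nu)$, which is at least $J(\nu^*)$ by (A1). With \eqref{eq:value}, we obtain
\[
\cL(\phi)\ \ge\ \cL(\phi')+(\gamma\chi M-C_2-C_3)\,|\delta| .
\]
None of $\gamma,\chi,C_2,C_3$ depends on $M$. Fix $M>(C_2+C_3)/(\gamma\chi)$, and then fix $\Lambda$ as in Step 2. By continuity, $\phi'$ has a neighborhood on which (a)--(d) hold and $\Xi(\phi)$ is as close to $\Xi'$ as required. On this neighborhood $\cL(\phi)\ge\cL(\phi')$, so $\phi'$ is a local minimum.

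Finally, let $W\ge2n+2$. Then $(L-1)(W-n-1)\ge N$, so by Lemma \ref{lem:interp} the MLP can take any values on the inputs. By (A2), $\nabla\ell_i(a_0^*)\ne0$ for each probe. We can therefore lower the loss of one probe while keeping all other outputs fixed. Hence $\phi'$ is not a global minimum. \qed

\subsection{Proof of Theorem 2}\label{app:all}

Constants in $O(\cdot)$ depend only on $n,\alpha,R$ and $y^0,y^1$, and $N$ is large. Take $p=s=n$ and $q=\lceil\log_2(2N^2+1)\rceil$. Then $T=O(\log^2N)$, and we may assume $W\ge\max(2T,2n+2)$.

\paragraph{Whitening.}
Consider the subspace of $\R^N$ spanned by $\one$ and the $n$ output coordinates of $f$. Let $k\le n+1$ be its dimension. Choose a basis that begins with $\one$ and is orthonormal for the inner product $\frac1N\sum_ia_ib_i$. Let $\xi_i\in\R^k$ list the $i$-th entries of the basis vectors. Then
\[
\frac1N\sum_i\xi_i\xi_i^\top=I,\qquad1\le|\xi_i|\le\sqrt N,\qquad f_i=\Theta\xi_i
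\]
for a matrix $\Theta$ with $\|\Theta\|_F^2=\frac1N\sum_i|f_i|^2\le R^2$. For the squared loss, the last bound follows from $\sum_i\langle y_i-f_i,f_i\rangle=0$, which is part of affine optimality.

Put $g_i=\nabla\ell_i(f_i)$. For both losses, $\nabla\ell_i$ is globally Lipschitz and $|g_i|=O(|\xi_i|)$. The vectors $\xi_i$ are the values of one affine map at the points $f_i$, so affine optimality gives
\begin{equation}\label{eq:normal}
\sum_{i=1}^Ng_i\xi_i^\top=0 .
\end{equation}

\paragraph{Anchors and features.}
The mean of $|\xi_i|^2$ is $k$, so at most $\alpha N/2$ samples have $|\xi_i|^2>2k/\alpha$. Each label group contains at least $\alpha N/2\ge6T$ other samples. Among these, Lemma \ref{lem:anchor} gives an anchor set $S$ of capacity $T$ with $|S|=O(T)$ and $|\nu^*|\le C_0$. By this choice, $|\xi_i|=O(1)$ on $S$. Let $B$ be the complement of $S$.

Round each coordinate of $\xi_i$ to the nearest multiple of $1/N$, and call the result $\tilde\xi_i$. Its first coordinate is still $1$. Let $\psi_i$ consist of the other $k-1$ coordinates of $N\tilde\xi_i+N^2\one$, padded with zeros to length $n$. Then $\psi_i\in\{0,\dots,2^q-1\}^n$. The predictions $(A\psi_i+b)_{i\in B}$ are exactly the predictions $(X\tilde\xi_i)_{i\in B}$ with $X\in\R^{n\times k}$. Since the rank constraint is void, problem \eqref{eq:small} amounts to minimizing the convex function
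\[
\Phi(X)=\frac1N\sum_{i\in B}\ell_i(X\tilde\xi_i).
\]

\paragraph{The minimizer is close to $\Theta$.}
Rounding changes the $i$-th term $\nabla\ell_i(\Theta\xi_i)\xi_i^\top$ of the gradient by $O(|\xi_i|/N)$, and the mean of $|\xi_i|$ is at most $\sqrt k$. By \eqref{eq:normal},
\[
\nabla\Phi(\Theta)=-\frac1N\sum_{i\in S}g_i\xi_i^\top+O(1/N)=O(T/N).
\]
Likewise, $\frac1N\sum_{i\in B}\tilde\xi_i\tilde\xi_i^\top=I+O(T/N)\succeq\frac12I$.

Consider the ball of matrices $\Delta$ with columns in $\mathcal Z$ and $\|\Delta\|_F\le N^{-1/2}$. On this ball, $|(\Theta+\Delta)\tilde\xi_i-f_i|\le2$ for all $i$. The Hessian of $\ell_i$ at such points, restricted to $\mathcal Z$, is at least $cI$ for a constant $c>0$. This is clear for the squared loss. For cross-entropy it holds by compactness, because the logits have norm at most $R+2$. Hence on the ball
\[
\Phi(\Theta+\Delta)\ \ge\ \Phi(\Theta)-O(T/N)\,\|\Delta\|_F+\frac c4\|\Delta\|_F^2 .
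\]
A minimizer $\Delta$ over the ball therefore satisfies $\|\Delta\|_F=O(T/N)$. Since $T/N=o(N^{-1/2})$, it is an interior point of the ball. By convexity, and because the losses depend only on the projection onto $\mathcal Z$, the matrix $\Theta+\Delta$ is a global minimizer of $\Phi$.

\paragraph{Applying Theorem \ref{thm:main}.}
We obtain a suboptimal local minimum $\phi'$ with $F_{\phi'}(\x_i)=(\Theta+\Delta)\tilde\xi_i$ on $B$. Thus
\[
|F_{\phi'}(\x_i)-f_i|=O(T/N)\,|\xi_i|\qquad\text{for }i\in B .
\]
Together with $\frac1N\sum_i|\xi_i|^2=k$ and $|\xi_i|\le\sqrt N$, this proves the two bounds outside $S$. On $S$, both $f_i=\Theta\xi_i$ and $F_{\phi'}(\x_i)$ are $O(1)$. So the anchors add $O(T/N)=O(\log^2N/N)$ to the mean squared error, which proves the remaining bound. \qed

\subsection{Additional comments regarding Theorems 1 and 2}

The error in Theorem \ref{thm:all} cannot be replaced by zero. A real function on a Euclidean space has only countably many local minimum values, since each is the infimum of the function over some ball with rational centre and radius. On a fixed training set, all MLP architectures together therefore have countably many such values. In contrast, for $N\ge3$ and non-constant labels, the loss takes a continuum of values on the sphere of Remark \ref{rem:sphere}. We do not know whether the rate $\log N/\sqrt N$, or the size of $T$, is optimal.

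For the raw features $\psi_i=\x_i$, the theorem of \citet{goldblum} needs no anchors, no lower bound on the size of the network, and only a continuous loss. In that special case it remains the stronger statement. Our additional hypotheses are what allow the features to be arbitrary.

Finally, the minima constructed here are points where the loss is not differentiable. They use inactive neurons and a large gain, and their basins may be very small. We make no claim that gradient methods reach them from a standard initialization.

\end{document}
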